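# Symmetry Pays for Lunch: A Dimension-Free Muon and Near-Euclidean Rates in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under heavy-tailed noise with bounded $p$-th moment, Muon finds an $\varepsilon$-stationary point in nuclear norm with $O(\min\{m,n\}\,\varepsilon^{-(3p-2)/(p-1)})$ samples, and recent lower bounds show that no method does better. We prove that both the dimension factor and the tail-dependent exponent disappear when the noise is symmetric. Orthogonalising two stochastic gradients placed side by side, rather than their average, gives the optimal complexity $O(\Delta L\sigma^2/\varepsilon^4)$. The constant is universal, and the noise needs no moments and no density. Muon itself cannot do this for any momentum, batch size or stepsize, and can be slower by almost a factor $\min\{m,n\}$. The phenomenon is not specific to matrices. In every norm on $\mathbb R^d$, the centre of a symmetric distribution can be estimated at the Euclidean rate up to a factor $\log d$, given polynomially many samples. Hence, in every geometry, the leading term of the optimisation complexity depends on the dimension through at most $\log^2 d$.

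## 1 Introduction

We study the minimisation of a smooth non-convex function $F$ on a normed space from stochastic gradients. Methods such as Muon (Jordan et al., 2024) and Scion (Pethick et al., 2025) average these gradients and then take a steepest descent step in a non-Euclidean norm. Their natural target is a point whose gradient has dual norm at most $\varepsilon$.

Hübler, Pethick and Sra (2026) analyse such methods when the noise has a bounded $p$-th moment in the dual norm, $p\in(1,2]$. For the spectral norm on $\mathbb R^{m\times n}$, they show that Muon has sample complexity

$$
O\Big(\min\{m,n\}\cdot\frac{\Delta L}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}\Big),\tag{1}
$$

where $\Delta$ is the initial gap, $L$ the smoothness constant and $\sigma$ the noise level. They prove a matching lower bound for zero-respecting algorithms. Zhang and Lin (2026) prove one for all randomised algorithms that use only stochastic gradients.

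Bound (1) contains two large costs. The first is the dimension factor, which arises because averaging reduces the nuclear norm of noise very slowly. The second is the exponent $p/(p-1)$, which diverges as the tails become heavier.

Both lower bounds use skewed noise: most samples omit part of the gradient, and rare samples compensate. In contrast, empirical studies that motivate the heavy-tailed model fit *symmetric* stable laws (Şimşekli et al., 2019; Battash et al., 2024). Symmetry does not help averaging. The average of $N\ll\min\{m,n\}$ random matrices $\pm e_ie_i^\top$ still has nuclear norm close to one. This leads to the question:

> *Are the costs of non-Euclidean geometry and heavy tails intrinsic, or are they costs of skewness?*

**Contributions.** We assume only that the noise is symmetric and that its dual norm has median at most $\sigma$. Its law may depend arbitrarily on the query point.

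(i) For **every norm** on $\mathbb R^d$, we obtain the sample complexity
$$O\Big(\log^2 d\cdot\frac{\Delta L\sigma^2}{\varepsilon^4}+d^{O(1)}\frac{\Delta L}{\varepsilon^2}\Big).$$
No uniform convexity or type assumption is needed.

(ii) For the **spectral norm**, and every Schatten-$r$ norm with $r\ge2$, a two-sample method that we call Stacked Muon achieves
$$O\Big(\frac{\Delta L\sigma^2}{\varepsilon^4}+\frac{\Delta L}{\varepsilon^2}\Big)$$
with no dimension dependence in either term. If the noise also has a skewed component with a fixed law, the dimension and the tail index are paid for once, rather than $\Delta L/\varepsilon^2$ times.

(iii) The rate in (ii) is **optimal** in high dimension, and **Muon does not attain it**. Muon can need $(\min\{m,n\}(\sigma/\varepsilon)^{p/(p-1)})^{1-\delta}$ samples for any $\delta>0$, even when the noise is symmetric and identically distributed.

The main tool for (ii) is a new convexity inequality for Schatten norms that does not degenerate at the nuclear norm.

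## 2 Preliminaries

**Notation.** We work in a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$, and $\gamma$ is a standard Gaussian vector. We put $q=p/(p-1)$ and $\kappa=\min\{m,n\}$. For $A_1,A_2\in\mathbb R^{m\times n}$, the matrix $[A_1,A_2]\in\mathbb R^{m\times2n}$ is their concatenation. Unless stated otherwise, $c,C>0$ are universal constants that may change between occurrences.

A query at $x$ returns $\nabla F(x)+\zeta_x$, where $\zeta_x$ is drawn afresh from a law that depends on $x$.

**Algorithm.** Let $\|\cdot\|=\|\cdot\|_{S_r}$ with $r\in[2,\infty]$. *Stacked Muon* draws two independent stochastic gradients $g_t^1,g_t^2$ at $x_t$ and sets

$$
[U_t^1,U_t^2]\in\operatorname*{argmax}_{\|U\|\le1}\big\langle[g_t^1,g_t^2],U\big\rangle,\qquad v_t=\tfrac12(U_t^1+U_t^2),\qquad x_{t+1}=x_t-\eta v_t .
$$

Note that $\|v_t\|\le1$. For $r=\infty$, a step costs one orthogonalisation of an $m\times2n$ matrix.

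**Assumption 1.** $F(x_1)-\inf F\le\Delta$.

**Assumption 2.** $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|$ for all $x,y$.

We compare two noise models. The first is the one behind (1).

**Assumption 3 (Moments).** For all $x$, $\mathbb E\zeta_x=0$ and $\mathbb E\|\zeta_x\|_*^p\le\sigma^p$.

**Assumption 4 (Symmetry).** For all $x$, $\zeta_x$ and $-\zeta_x$ have the same law, and $\mathbb P(\|\zeta_x\|_*\le\sigma)\ge1/2$.

Symmetric noise that satisfies Assumption 3 also satisfies Assumption 4 with $2\sigma$. Assumption 4 further allows Cauchy tails, atoms and low-rank noise.

### 2.1 Two Geometric Inequalities

For general norms we use the following classical result.

**Theorem 1** (Pisier, 1989, Chapter 2). *For every norm on $\mathbb R^d$, $d\ge2$, there is a constant $1\le K\le C\log d$, the Gaussian $K$-convexity constant, with the following property. For every square-integrable $f\colon\mathbb R^d\to\mathbb R^d$, the matrix $B=\mathbb E[f(\gamma)\gamma^\top]$ satisfies*
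$$\mathbb E\|B\gamma\|^2\le K^2\,\mathbb E\|f(\gamma)\|^2 .$$

For Schatten norms we use a new inequality. The nuclear norm has large flat faces: $\|A+G\|_*+\|A-G\|_*=2\|A\|_*$ can hold with $G\neq0$. However, it cannot be flat in both directions $[G,0]$ and $[0,G]$.

**Lemma 2 (Stacking Inequality).** *Let $\|\cdot\|_*$ be dual to $\|\cdot\|_{S_r}$, $r\in[2,\infty]$. Let $A_1,A_2,G\in\mathbb R^{m\times n}$, let $s_1,s_2$ be independent random signs, and put $M=\mathbb E\|[A_1+s_1G,\,A_2+s_2G]\|_*$. Then*
$$\|G\|_*^2\le160\,M\,\big(M-\|[A_1,A_2]\|_*\big).$$

The proof is in Appendix A.

## 3 Main Results

Section 3.1 treats arbitrary norms, Section 3.2 treats Stacked Muon, and Section 3.3 gives the lower bounds.

### 3.1 Guarantees for Arbitrary Norms

Without symmetry, estimating a mean in $\ell_1^d$ from $N\ge d$ samples incurs an error of order $\sigma\sqrt{d/N}$, even for bounded noise. Estimating a distribution on $d$ symbols is an example. With symmetry, no norm has a polynomial penalty once $N$ is large.

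**Theorem 3 (Centre Estimation in Every Norm).** *Fix a norm on $\mathbb R^d$, $d\ge2$, and $\sigma>0$. For $N\ge d^C$, there is an estimator $\hat g$ based on $3N$ independent copies of $g+\zeta$ such that*
$$\mathbb P\Big(\|\hat g-g\|_*\le\frac{CK\sigma}{\sqrt N}\Big)\ge0.9$$
*for every $g$ and every symmetric $\zeta$ with $\mathbb P(\|\zeta\|_*\le\sigma)\ge1/2$.*

We outline the argument here and give the proof in Appendix B.1. Each odd function of the noise gives a moment equation for $g$, and a list of such equations has an information matrix $J$. Suppose a Gaussian with covariance $J^{-1}$ has dual norm much larger than $K\sigma$. We then use Theorem 1 to construct a new odd function that carries more information than $J$ in some direction. After polynomially many such improvements, the Gaussian has norm $O(K\sigma)$. One Newton step on the resulting equations gives $\hat g$.

**Corollary 4.** *Suppose Assumptions 1, 2 and 4 hold for an arbitrary norm on $\mathbb R^d$, $d\ge2$, and let $\varepsilon^2\le\Delta L$. Normalised steepest descent with the estimator of Theorem 3 returns $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|_*\le\varepsilon$ after*
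$$O\Big(\frac{\Delta L}{\varepsilon^2}\Big(\frac{K^2\sigma^2}{\varepsilon^2}+d^C\Big)\Big)$$
*samples, where $K\le C\log d$.*

*Proof.* At $x_t$, compute $\hat g_t$ with error at most $\varepsilon/8$ with probability $0.9$. Let $v_t$ maximise $\langle\hat g_t,\cdot\rangle$ over the unit ball, and put $a_t=\|\nabla F(x_t)\|_*$. Then $\langle\nabla F(x_t),v_t\rangle$ is at least $a_t-\varepsilon/4$ on success and at least $-a_t$ always. Its conditional mean is therefore at least $0.8a_t-\varepsilon/4$. With $x_{t+1}=x_t-\frac{\varepsilon}{2L}v_t$, smoothness gives
$$\frac{0.8}T\sum_{t\le T}\mathbb Ea_t\le\frac\varepsilon2+\frac{2\Delta L}{\varepsilon T}.$$
Take $T=\lceil8\Delta L/\varepsilon^2\rceil$ and return a uniformly random iterate. ∎

### 3.2 Guarantees for Stacked Muon

For Schatten norms, the logarithm and the term $d^C$ can both be removed, and the gradient need not be estimated at all.

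**Theorem 5 (Dimension-Free Convergence).** *Let $r\in[2,\infty]$, and suppose Assumptions 1, 2 and 4 hold on $(\mathbb R^{m\times n},\|\cdot\|_{S_r})$. Stacked Muon with $\eta=\sqrt{2\Delta/(LT)}$ satisfies*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|_*\le C\sqrt{\frac{\Delta L}T}+C\Big(\frac{\Delta L\sigma^2}T\Big)^{1/4}.
$$
*If $T\ge\log^2(1/\delta)$, then with probability at least $1-\delta$ the bound holds without the expectation, after adding $C\sigma\sqrt{\log(1/\delta)/T}$.*

The stepsize does not depend on the noise. For $r=\infty$ and $\varepsilon\le\sigma$, the sample complexity improves on (1) by the factor $\kappa\,(\sigma/\varepsilon)^{q-2}$. For example, this factor is $10^6$ when $\kappa=10^4$, $p=1.5$ and $\sigma/\varepsilon=100$, ignoring constants.

The proof, in Appendix B.2, rests on the following lemma. It shows that the update correlates with the gradient even when both samples are dominated by noise.

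**Lemma 6.** *Under Assumption 4, with $G=\nabla F(x_t)$,*
$$\mathbb E\big[\langle G,v_t\rangle\mid x_t\big]\ge\frac{\|G\|_*^2}{2560\,(\sigma+\|G\|_*)} .$$

*Proof.* Write $g_t^i=G+\zeta_i$. The maximiser $[U_t^1,U_t^2]$ is a subgradient of $\|\cdot\|_*$ at $[g_t^1,g_t^2]$, so
$$2\langle G,v_t\rangle\ge\|[G+\zeta_1,G+\zeta_2]\|_*-\|[\zeta_1,\zeta_2]\|_* .$$
The right-hand side is bounded by $2\|G\|_*$ in absolute value, so it is integrable. Its law is unchanged if we replace $\zeta_i$ by $s_i\zeta_i$ for independent signs $s_i$. Flipping the sign of a block preserves singular values. Averaging over the signs therefore gives $M-\|[\zeta_1,\zeta_2]\|_*$, with $M$ as in Lemma 2 for $A_i=\zeta_i$.

This quantity is always non-negative. With probability at least $1/4$ both $\|\zeta_i\|_*\le\sigma$, and then $M\le2(\sigma+\|G\|_*)$. Lemma 2 gives the claim. ∎

**Remark (Full networks).** The norm $\max_l\|W_l\|_{S_\infty}$ is the spectral norm of a block-diagonal matrix. Hence Theorem 5 covers layerwise stacking, with no dependence on depth or width. Blocks that are single entries, rows or columns give the sign, row and column geometries of Scion.

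**Remark (Approximate symmetry).** Suppose each noise law is within total variation distance $\alpha\le c$ of a law that satisfies Assumption 4. Since $|\langle G,v_t\rangle|\le\|G\|_*$, Lemma 6 loses at most $4\alpha\|G\|_*$. The expectation bound of Theorem 5 then gains an additive $C\alpha\sigma$.

Arbitrary skewness is also affordable if it does not vary with $x$. The hypothesis below holds whenever the noise is the independent sum of a term with a fixed law and a symmetric term whose law depends on $x$.

**Corollary 7 (Fixed Skewness Is Paid Once).** *Let $r=\infty$ and $\varepsilon\le\sigma$. Suppose Assumptions 1–3 hold and that $\zeta_x-\zeta'_{x_1}$ is symmetric for every $x$, where the two draws are independent. Then a point with $\|\nabla F(\hat x)\|_{S_1}\le\varepsilon$ can be found with probability $0.9$ using*
$$O\Big(\frac{\Delta L\sigma^2}{\varepsilon^4}+\kappa\Big(\frac{C\sigma}\varepsilon\Big)^{q}\Big)\quad\text{samples.}$$

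### 3.3 First-Order Lower Bounds

The usual $\varepsilon^{-4}$ lower bound uses skewed noise, so we first check that symmetry permits no further improvement.

**Theorem 8.** *Let $r\in[2,\infty]$, $\varepsilon\le c\min\{\sigma,\sqrt{\Delta L}\}$ and $\max\{m,n\}\ge C\frac{\Delta L}{\varepsilon^2}\log\frac{\Delta L\sigma^2}{\varepsilon^4}$. There is a random instance with Gaussian noise that satisfies Assumptions 1–4 and has the following property. Every randomised algorithm that uses at most $c\Delta L\sigma^2/\varepsilon^4$ stochastic gradients returns a point with $\|\nabla F\|_*\ge4\varepsilon$ with probability at least $1/2$.*

Thus Theorem 5 is optimal in this regime. So is Corollary 7 for $\kappa\ge2$, up to constants depending on $p$ (Appendix C.1).

We next show that stacking cannot be replaced by averaging. A *Muon-type method* starts at $x_1=0$. In step $t$, it draws a predetermined positive number of stochastic gradients at $x_t$. It forms a linear combination $m_t$ of all gradients drawn so far, with deterministic weights that are not all zero. It then sets
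$$x_{t+1}=\alpha_tx_t-\eta_tU_t,\qquad U_t\in\operatorname*{argmax}_{\|U\|_{S_\infty}\le1}\langle m_t,U\rangle,$$
for arbitrary scalars $\alpha_t,\eta_t$. This covers mini-batches, heavy-ball and Nesterov momentum, weight decay and adaptive stepsizes.

**Theorem 9 (Muon Cannot Exploit Symmetry).** *Fix $p\in(1,2]$ and $\delta\in(0,1)$. Let $\kappa\ge\kappa_0(p,\delta)$, $\sigma\ge\kappa^\delta\varepsilon$ and $\Delta L\ge8\varepsilon^2$. There is an instance that satisfies Assumptions 1–3 in the spectral geometry, has symmetric noise whose law does not depend on $x$, and has the following property. For every Muon-type method, with probability at least $1/2$, all iterates computed from at most*
$$\big(\kappa\,(\sigma/\varepsilon)^{q}\big)^{1-\delta}$$
*samples satisfy $\|\nabla F(x_t)\|_{S_1}=4\varepsilon$.*

For $\Delta L=8\varepsilon^2$ and $\sigma=\kappa^\delta\varepsilon$, Muon needs more than $\kappa^{1-\delta}$ samples, while Stacked Muon needs $O(\kappa^{2\delta})$.

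In the construction, the gradient is a multiple of an identity block and the noise is built from anticommuting matrices. Every average of the noise then has a spectrum that is symmetric about zero and, with high probability, has a gap around zero. The gradient is too small to move an eigenvalue across this gap, so orthogonalisation erases it exactly. Appendix C.2 has the proof.

## 4 Related Work

**Theory of Muon.** The closest works are Hübler et al. (2026) and Zhang and Lin (2026), which establish (1) and its optimality. Tao et al. (2026) obtain the rate $\Delta L\|\Sigma\|_{S_1}^2/\varepsilon^4$ under the matrix bound $\mathbb E\zeta\zeta^\top\preceq\Sigma^2$, and Yu et al. (2026) treat matrix noise bounds with heavy tails. Such bounds move the dimension into the noise parameter. For $\zeta=\pm\sigma e_ie_i^\top$ with $i$ uniform, $\|\Sigma\|_{S_1}^2\ge\kappa\sigma^2$.

**Symmetric Noise.** It is known that symmetry can restore the exponent $\varepsilon^{-4}$ for vector methods. Bernstein et al. (2019) and Kornilov et al. (2025) analyse sign methods under symmetric unimodal noise. Armacki et al. (2025) treat general nonlinearities in Euclidean geometry, for symmetric densities that are positive near zero. Puchkin et al. (2024) use smoothed medians for convex problems. Our contribution is the removal of the geometric cost, under symmetry alone. The reference-point symmetrisation in Corollary 7 is due to Armacki et al., whose version with an estimated reference gradient needs $O(\varepsilon^{-(6p-4)/(p-1)})$ samples.

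**Location Estimation.** The general-norm mean estimator of Lugosi and Mendelson (2019) has an error term given by a Rademacher average of the noise. Theorem 3 removes this term for symmetric laws. Novikov et al. (2023) estimate symmetric locations without moments in Euclidean norm. One-step estimation and the optimal weighting of moment equations are classical (Stone, 1975; Hansen, 1982), and smoothed Fisher information is used by Gupta et al. (2023). The new step here is Lemma 11, which relates information to an arbitrary norm.

**Matrix Inequalities.** Lemma 2 is a real analogue of Haagerup's theorem that the trace class is uniformly convex with respect to complex phases (see Davis et al., 1984). Two independent signs take the place of one phase. Lemma 10 is a weaker form of an inequality of Bhatia and Zhan (2003), which we prove for completeness. For $r=\infty$, one may take $v_t=\frac12(g_t^1g_t^{1\top}+g_t^2g_t^{2\top})^{-1/2}(g_t^1+g_t^2)$, a memoryless relative of the one-sided preconditioner of An et al. (2025).

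## 5 Conclusion and Limitations

In the spectral geometry, the dimension and the tail index multiply the complexity only when the noise is skewed in a way that varies with the query point. Under symmetric noise, stacking attains the Euclidean bounded-variance rate. In every other norm, the same leading term is attainable up to $\log^2d$.

The estimator for general norms is not computationally efficient, and we do not know whether its requirement $N\ge d^C$ can be removed. Theorem 9 does not contain the factor $\Delta L/\varepsilon^2$. We assume exact orthogonalisation and report no experiments. Assumption 4 concerns the joint law of the noise, so it is stronger than what coordinatewise empirical fits establish.

## A Technical Lemmas

In this appendix $\|\cdot\|=\|\cdot\|_{S_r}$ with $r\in[2,\infty]$, so $\|X\|^2=\|XX^\top\|_{S_{r/2}}$.

**Lemma 10.** *If $D\succeq0$ and $Q^\top=-Q$, then $\|D+Q\|^2\le\|D\|^2+4\|Q\|^2$.*

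*Proof.* Let $u_j,v_j$ be the singular vectors of $D+Q$, with singular values $\lambda_j$. Put $a_j=(u_j+v_j)/2$ and $b_j=(u_j-v_j)/2$, so that $|a_j|^2+|b_j|^2=1$. Then
$$\lambda_j=a_j^\top Da_j-b_j^\top Db_j+2b_j^\top Qa_j\le|a_j|\,|Da_j|+2|b_j|\,|Qa_j| .$$
By Cauchy–Schwarz, $\lambda_j^2\le a_j^\top(D^2+4Q^\top Q)a_j$. The matrix with columns $a_j$ is a contraction, and passing to the diagonal does not increase a Schatten norm. Hence $\|D+Q\|^2\le\|D^2+4Q^\top Q\|_{S_{r/2}}$. The triangle inequality concludes the proof. ∎

**Proof of Lemma 2.** By padding with zero columns, assume $n\ge m$. Let $A=[A_1,A_2]$, and choose $U$ with $\|U\|\le1$ and $\langle U,A\rangle=\|A\|_*$. Write $U=DV$ with $D\succeq0$, $V=[V_1,V_2]$ and $VV^\top=I_m$. Define
$$\Pi Y=Y-\operatorname{sym}(YV^\top)V=\operatorname{skew}(YV^\top)V+Y(I-V^\top V).$$
This is the orthogonal projection onto the complement of $\{SV:S=S^\top\}$.

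*Step 1: if $U$ nearly norms $Y$, then $\Pi Y$ is small.* Choose $Z$ with $\|Z\|\le1$ and $\langle Z,\Pi Y\rangle=\|\Pi Y\|_*$. Then $\Pi Z=QV+R$, where $Q$ is skew-symmetric, $RV^\top=0$ and $\|Q\|,\|R\|\le1$. Therefore
$$(U+t\Pi Z)(U+t\Pi Z)^\top=(D+tQ)(D+tQ)^\top+t^2RR^\top,$$
and Lemma 10 gives $\|U+t\Pi Z\|^2\le1+5t^2$. Pairing with $Y$ yields
$$\langle U,Y\rangle+t\|\Pi Y\|_*\le\big(1+\tfrac52t^2\big)\|Y\|_*.$$
Optimising over $t$,
$$\|\Pi Y\|_*^2\le10\,\|Y\|_*\big(\|Y\|_*-\langle U,Y\rangle\big).\tag{2}$$

*Step 2: average over the signs.* Apply (2) to $Y_s=A+[s_1G,s_2G]$. Since $\mathbb E\langle U,Y_s\rangle=\|A\|_*$, Cauchy–Schwarz gives
$$\mathbb E\|\Pi Y_s\|_*\le\beta:=\sqrt{10M(M-\|A\|_*)} .$$
We have $[G,0]=\mathbb E\,s_1Y_s$ and $[0,G]=\mathbb E\,s_2Y_s$. Hence $E=\Pi[G,0]$ and $E'=\Pi[0,G]$ both have dual norm at most $\beta$.

*Step 3: recover $G$.* There are symmetric matrices $S,S'$ with
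$$E=[E_1,E_2]=[G-SV_1,\,-SV_2],\qquad E'=[E_1',E_2']=[-S'V_1,\,G-S'V_2].$$
From $EV^\top=GV_1^\top-S$ and the symmetry of $S$, we get $S=V_1G^\top-VE^\top$. From the formula for $E'$ and the symmetry of $S'$, we get $G^\top V_1=E_2'^\top V_1-V_2^\top E_1'$. Substituting both into $G=E_1+SV_1$ gives
$$G=E_1-VE^\top V_1+V_1E_2'^\top V_1-V_1V_2^\top E_1' .$$
Since $V,V_1,V_2$ are contractions, $\|G\|_*\le4\beta$. ∎

## B Proofs of Main Results

### B.1 Proofs of Section 3.1

Rescale so that $\sigma=1$. By John's theorem, choose coordinates with $|y|\le\|y\|_*\le\sqrt d\,|y|$. Add an independent $\nu\sim\mathcal N(0,d^{-2}I)$ to each sample. Since $\mathbb E\|\nu\|_*\le1$, the new noise $z=\zeta+\nu$ is symmetric and satisfies
$$\mathbb P(\|z\|_*\le3)\ge1/4.\tag{3}$$

For $J\succ0$, let $\ell(J)=\mathbb E\|J^{-1/2}\gamma\|_*$. This quantity is non-increasing in the Loewner order, and
$$\ell(J)^2\ge\frac2{\pi\lambda_{\min}(J)}.\tag{4}$$

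A *feature* is an odd smooth map $\phi\colon\mathbb R^d\to\mathbb R^k$ that is bounded and has bounded derivatives. Define
$$H=\mathbb E\,D\phi(z),\qquad\Sigma=\mathbb E\,\phi(z)\phi(z)^\top+I,\qquad\mathcal I(\phi)=H^\top\Sigma^{-1}H .$$
Completing the square shows that, for every $A\in\mathbb R^{d\times k}$,
$$AH+(AH)^\top-A\Sigma A^\top\preceq\mathcal I(\phi),\tag{5}$$
with equality at $A=H^\top\Sigma^{-1}$. In particular, appending coordinates to $\phi$ can only increase $\mathcal I(\phi)$.

Gaussian integration by parts gives $H=\mathbb E\,\phi(z)\rho^\top$ with $\rho=d^2\nu$. The left-hand side of (5) is therefore at most $\mathbb E\rho\rho^\top-\mathbb E(A\phi-\rho)(A\phi-\rho)^\top$. It follows that $\mathcal I(\phi)\preceq d^2I$.

**Lemma 11.** *For every $J\succ0$ there is a feature $\phi_J\colon\mathbb R^d\to\mathbb R^d$, not depending on the law of $z$, such that*
$$\mathcal I(\phi_J)\preceq J\quad\Longrightarrow\quad\ell(J)\le C_0K,\qquad C_0=115200.$$
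*Its derivatives of order $j=0,1,2$ have Euclidean operator norm at most $C\sqrt d\,\lambda_{\max}(J)^{j/2}$.*

*Proof.* Put $W=J^{-1/2}$ and $\ell=\ell(J)$. Let $\mathsf n(w)=\|Ww\|_*$. Its dual norm $\mathsf n^\circ(v)=\|W^{-1}v\|$ is isometric to $\|\cdot\|$. Set
$$B=\mathbb E[\nabla\mathsf n(\gamma)\gamma^\top].$$
This is the Hessian at $0$ of the convex function $w\mapsto\mathbb E\,\mathsf n(w+\gamma)$, so $B\succeq0$. Homogeneity gives $\operatorname{tr}B=\ell$. Since $\mathsf n^\circ(\nabla\mathsf n)=1$ almost everywhere, Theorem 1 gives $\mathbb E\,\mathsf n^\circ(B\gamma)^2\le K^2$.

Define the symmetric compact convex set
$$\mathcal U=\{u:\ |u|^2\le36d,\ \ u^\top Bu\le36\ell,\ \ \mathsf n^\circ(Bu)\le6K\}$$
and the seminorm $h(w)=\max_{u\in\mathcal U}\langle Bu,w\rangle$. Then $h\le6K\mathsf n$. Markov's inequality gives $\mathbb P(\gamma\notin\mathcal U)\le1/12$. As $\mathbb E(\gamma^\top B\gamma)^2\le3\ell^2$, we obtain
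$$\mathbb Eh(\gamma)\ge\mathbb E\big[\gamma^\top B\gamma\,\mathbf 1_{\gamma\in\mathcal U}\big]\ge\ell-\sqrt{3\ell^2/12}=\ell/2 .$$

Let $u(w)$ be the maximiser of least Euclidean norm in the definition of $h(w)$. It is odd in $w$. With $\delta=1/160$, define
$$\phi_J(z)=\mathbb E_\gamma\,u(W^{-1}z+\delta\gamma)\in\mathcal U .$$
The derivative bounds follow by differentiating the Gaussian density.

Write $w=W^{-1}z$. Since $Bu(\cdot)$ is a subgradient of $h$,
$$\operatorname{tr}\big(B\,D\phi_J(z)\,W\big)=\frac1\delta\,\mathbb E_\gamma\langle Bu(w+\delta\gamma),\gamma\rangle\ge\frac{\mathbb E_\gamma h(w+\delta\gamma)-h(w)}{\delta^2}.$$
The right-hand side is non-negative by Jensen's inequality. The function $w\mapsto\mathbb E_\gamma h(w+\delta\gamma)$ is convex and even, so it is at least its value at $0$, which is at least $\delta\ell/2$. Also $h(w)\le6K\|z\|_*$. By (3),
$$\operatorname{tr}(BHW)\ge\frac14\cdot\frac{\delta\ell/2-18K}{\delta^2}.$$

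Now suppose $\mathcal I(\phi_J)\preceq J$. Take $A=W^{-1}$ in (5) and conjugate by $W$. This gives $HW+(HW)^\top-\Sigma\preceq I$. Take the trace against $B$. Since $\phi_J\in\mathcal U$, we have $\operatorname{tr}(B\Sigma)\le37\ell$, and so
$$\frac{\ell}{4\delta}-\frac{9K}{\delta^2}\le38\ell .$$
With $\delta=1/160$, this is the claim. ∎

Put $\tau=1/(8C_0^2K^2)$. For each symmetric $X$ with $0\preceq X\preceq d^2I$, round its entries to the nearest multiples of $\tau/d$ and add $\frac32\tau I$. The resulting matrix $J$ satisfies
$$X+\tau I\preceq J\preceq X+2\tau I.$$
Let $\mathcal J$ be the set of all such $J$, so that $\log|\mathcal J|\le d^{C}$. A *list* is a concatenation of at most $d^3/\tau$ features $\phi_J$ with $J\in\mathcal J$.

**Lemma 12.** *Some list $\phi$ satisfies $\mathcal I(\phi)\succeq2\tau I$ and $\ell(\mathcal I(\phi))\le\sqrt2\,C_0K$.*

*Proof.* Start from the empty list, for which $\mathcal I=0$. Given $\phi$, let $J\in\mathcal J$ correspond to $X=\mathcal I(\phi)$. If $\mathcal I(\phi_J)\not\preceq J$, append $\phi_J$. The new information matrix dominates both $X$ and $\mathcal I(\phi_J)$. It is therefore not dominated by $X+\tau I$, and its trace exceeds $\operatorname{tr}X+\tau$.

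Traces are at most $d^3$, so the process stops after at most $d^3/\tau$ additions. At that point Lemma 11 gives $\ell(J)\le C_0K$. Then (4) gives $J\succeq4\tau I$. Hence $\mathcal I(\phi)\succeq J-2\tau I\succeq J/2$, which proves both claims. ∎

**Proof of Theorem 3.** We use three independent batches of $N$ samples $y_i=g+z_i$. Below, $P$ denotes a quantity bounded by a universal power of $d$, which may change between occurrences.

*Batch 1: a pilot estimate.* By (3), each coordinate of $z$ lies in $[-3,3]$ with probability at least $1/4$. After adding an independent uniform variable on $[-4,4]$, it has a symmetric density that is at least $1/32$ on $[-1,1]$. Let $\theta$ be the coordinatewise median of the perturbed samples. Hoeffding's inequality gives $|\theta-g|\le P/\sqrt N$ with probability $0.99$.

*Batch 2: choosing a list.* For every list, compute the empirical versions $\hat H,\hat\Sigma$ of $H,\Sigma$ from the points $y_i-\theta$. Put $\hat{\mathcal I}=\hat H^\top\hat\Sigma^{-1}\hat H$. Each entry of $\hat H$ or $\hat\Sigma$ involves at most two members of $\mathcal J$. It averages a function that is bounded by $P$ and is $P$-Lipschitz. Hoeffding's inequality and a union bound show that, with probability $0.99$, all lists satisfy
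$$\|\hat H-H\|_{S_\infty}+\|\hat\Sigma-\Sigma\|_{S_\infty}\le P/\sqrt N .$$
Since $\Sigma,\hat\Sigma\succeq I$, it follows that $\|\hat{\mathcal I}-\mathcal I\|_{S_\infty}\le P/\sqrt N$. This is at most $\tau$ for $N\ge d^C$.

By Lemma 12, some list then satisfies $\hat{\mathcal I}\succeq\tau I$ and $\ell(\hat{\mathcal I})\le2C_0K$. Select any such list $\phi$, and put $A=\hat{\mathcal I}^{-1}\hat H^\top\hat\Sigma^{-1}$. Then
$$A\hat H=I,\qquad A\hat\Sigma A^\top=\hat{\mathcal I}^{-1},\qquad\|A\|_{S_\infty}\le P .$$

*Batch 3: one Newton step.* Output $\hat g=\theta+\frac1N\sum_iA\phi(y_i-\theta)$. With probability $0.99$, this batch satisfies
$$\Big\|\frac1N\sum_iD\phi(z_i)-\hat H\Big\|_{S_\infty}\le\frac P{\sqrt N},\qquad\frac1N\sum_i\phi(z_i)\phi(z_i)^\top\preceq\hat\Sigma.\tag{6}$$
The second inequality uses the added identity in $\hat\Sigma$. Expanding $\phi$ around each $z_i$ and using $A\hat H=I$ gives
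$$\Big\|\hat g-g-\frac1N\sum_iA\phi(z_i)\Big\|_*\le\frac PN\le\frac1{\sqrt N}.$$

Both $D\phi$ and $\phi\phi^\top$ are even, so (6) depends on the $z_i$ only up to sign. Condition on the first two batches and on the pairs $\{\pm z_i\}$. Then $\sum_iA\phi(z_i)$ is a Rademacher sum. Replacing the signs by Gaussians costs a factor $\sqrt{\pi/2}$ in expected norm. By (6), the resulting Gaussian has covariance at most $N\hat{\mathcal I}^{-1}$. Thus the conditional expectation satisfies
$$\mathbb E\Big\|\frac1N\sum_iA\phi(z_i)\Big\|_*\le\sqrt{\frac\pi2}\,\frac{\ell(\hat{\mathcal I})}{\sqrt N}\le\frac{3C_0K}{\sqrt N}.$$
Markov's inequality at level $0.05$ completes the proof. ∎

### B.2 Proofs of Section 3.2

**Proof of Theorem 5.** Put $a_t=\|\nabla F(x_t)\|_*$, $X_t=\langle\nabla F(x_t),v_t\rangle$ and $c_0=1/2560$. The function $\omega(a)=a^2/(\sigma+a)$ is convex and increasing, and $\omega(a)\le u$ implies $a\le u+\sqrt{\sigma u}$.

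Since $L\eta^2T/2=\Delta$, smoothness gives, for all $t\le T$,
$$0\le F(x_{t+1})-\inf F\le2\Delta-\eta\sum_{j\le t}X_j.\tag{7}$$
Hence $\sum_{t\le T}X_t\le\sqrt{2\Delta LT}$. By Lemma 6 and Jensen's inequality,
$$c_0\,\omega\Big(\frac1T\sum_t\mathbb Ea_t\Big)\le\sqrt{2\Delta L/T},$$
which gives the first claim.

For the second claim, put $\Lambda=\log(1/\delta)$, $b=\sigma+7\sqrt{\Delta L}/c_0$ and $\lambda=c_0/(\sigma+b)$. If $a_t\le b$, then $\lambda a_t^2\le c_0\omega(a_t)$. Since $|X_t|\le a_t$, Hoeffding's lemma and Lemma 6 then give
$$\mathbb E[e^{-\lambda X_t}\mid\text{past}]\le e^{-\lambda c_0\omega(a_t)/2}.$$
Apply Ville's inequality to the resulting supermartingale, stopped when $a_t$ first exceeds $b$. With probability at least $1-\delta$,
$$\frac{c_0}2\sum_{j\le t}\omega(a_j)\le\sum_{j\le t}X_j+\frac\Lambda\lambda\qquad\text{for all $t$ with }a_1,\dots,a_t\le b.\tag{8}$$

On this event the process never stops. Indeed, $a_t^2\le2L(F(x_t)-\inf F)$, so $a_1\le b$. Inductively, (7), (8) and $\Lambda\le\sqrt T$ give
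$$a_{t+1}^2\le4\Delta L+2L\eta\Lambda/\lambda\le4\Delta L+6b\sqrt{\Delta L}/c_0\le b^2 .$$
Thus (8) holds at $t=T$, and $\frac1T\sum_t\omega(a_t)\le C\sqrt{\Delta L/T}+C\sigma\Lambda/T$. Jensen's inequality concludes the proof. ∎

**Proof of Corollary 7.** Average $B=\lceil\kappa(320\sigma/\varepsilon)^q\rceil$ samples at $x_1$ to obtain $\nabla F(x_1)+b$. Symmetrisation and the Clarkson inequality for $S_p$ (Ball et al., 1994) give
$$\mathbb E\|b\|_{S_1}\le\kappa^{1/q}\,\mathbb E\|b\|_{S_p}\le2\sigma(\kappa/B)^{1/q}.$$
So $\|b\|_{S_1}\le\varepsilon/8$ with probability $0.95$. Fix such a $b$.

Let $k=2+\log\kappa$, $\mu=k\varepsilon/L$ and $R(x)=(\mu^2+\|x-x_1\|_{S_k}^2)^{1/2}$. We have $\|\cdot\|_{S_\infty}\le\|\cdot\|_{S_k}\le e\|\cdot\|_{S_\infty}$, and $\frac12\|\cdot\|_{S_k}^2$ is $(k-1)$-smooth in $S_k$ (Ball et al., 1994). By concavity of the square root, the convex function $R$ is $e^2k/\mu$-smooth in the spectral norm. It is also $e$-Lipschitz. Therefore
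$$\tilde F(x)=F(x)+\langle b,x-x_1\rangle+\tfrac\varepsilon8R(x)$$
is $2L$-smooth, has initial gap at most $\Delta+k\varepsilon^2/L$, and satisfies $\|\nabla\tilde F-\nabla F\|_{S_1}\le\varepsilon/2$.

To query $\tilde F$ at $x$, subtract a fresh sample at $x_1$ from a fresh sample at $x$. Then add the stored average and $\frac\varepsilon8\nabla R(x)$. The noise is $\zeta_x-\zeta'_{x_1}$, which satisfies Assumption 4 with $4\sigma$.

By Theorem 5 and Markov's inequality, a random iterate satisfies $\|\nabla\tilde F\|_{S_1}\le\varepsilon/2$ with probability $0.95$ after $O((\Delta L/\varepsilon^2+k)\sigma^2/\varepsilon^2)$ samples. Finally, $k\sigma^2/\varepsilon^2=O(B)$. ∎

## C Lower Bound Proofs

### C.1 Proof of Theorem 8

We adapt known techniques. The chain follows Arjevani et al. (2023), in the block form used by Zhou (2026). The Gaussian masking follows Zhang and Lin (2026).

*The function.* Let $x=(x^1,\dots,x^T)\in(\mathbb R^k)^T$, and let $u_1,\dots,u_T$ be independent uniform unit vectors in $\mathbb R^k$. Put $y_0=1$ and $y_j=\langle u_j,x^j\rangle/\sqrt{1+|x^j|^2}$. Fix a smooth non-decreasing $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define
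$$F(x)=-\sum_{j=1}^T\chi(y_{j-1})(1+y_j)+\frac\lambda2|x|^2 .$$
For $\lambda\le1$, its Hessian is block tridiagonal with bounded blocks, so $F$ is $C$-smooth. Its gap at $0$ is at most $2T$.

Suppose $y_T\le1/2$, and let $j$ be the first index with $y_j\le1/2$. Then $\nabla_jF=-c_j\nabla y_j+\lambda x^j$, where $1\le c_j\le C_1$ for a universal $C_1$. Fix $\lambda=1/(2+2C_1)$ and put $\rho=\sqrt{1+|x^j|^2}$. Direct computation gives
$$-\langle u_j,\nabla_jF\rangle=\frac{c_j(1-y_j^2)}\rho-\lambda\rho y_j,\qquad\langle x^j,\nabla_jF\rangle=\lambda(\rho^2-1)-\frac{c_jy_j}{\rho^2}.$$

- If $y_j\le-1/2$, the first expression is at least $\lambda/2$.
- If $|y_j|\le1/2$ and $\lambda\rho^2\le1$, it is at least $1/(4\rho)\ge\lambda/2$.
- If $\lambda\rho^2>1$, the second expression is at least $\lambda\rho^2/2$.

In every case $|\nabla F(x)|\ge\lambda/2$.

*The oracle.* Let $\pi(x)=\max\{j\ge0:y_j>1/4\}$. The oracle adds independent $\mathcal N(0,s^2I/k)$ noise to blocks $\pi(x)$ and $\pi(x)+1$, where these exist. If $\pi(x)\le j-2$, the response does not involve $u_j$. If $\pi(x)=j-1$, then $u_j$ enters only through a shift of norm at most a universal $C_2$, supported on the noisy blocks.

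*Limited progress.* Put $N_0=\lfloor s^2/(64C_2^2)\rfloor$ and $N=N_0T$. Count the output as query $N+1$. Let $\mathcal E_j$ be the event that some query has $y_j>1/4$, while all earlier queries have $\pi\le j-1$ and at most $N_0$ of them have $\pi=j-1$.

Fix the algorithm's seed and all $u_i$ with $i\ne j$. Compare the true run with a reference run in which $u_j$ is replaced by $0$. Stop before answering the first query that, for the true $u_j$, has $\pi\ge j$ or is the $(N_0+1)$-th with $\pi=j-1$.

The stopped likelihood ratio is a product of at most $N_0$ Gaussian likelihood ratios. Its second moment under the reference run is therefore at most $\exp(N_0C_2^2k/s^2)\le e^{k/64}$. In the reference run, the queries are independent of $u_j$, so each has $y_j>1/4$ with probability at most $e^{-k/32}$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E_j)\le\sqrt{N+1}\,e^{-k/128}.$$

With $k=\lceil C\log(Ts)\rceil$, no $\mathcal E_j$ occurs with probability at least $1/2$. In that case the running maximum of $\pi$ can reach $j$ only after more than $N_0$ queries with $\pi=j-1$. Hence the output has $y_T\le1/4$.

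*Scaling.* Replace $F$ by $aF(\cdot/b)$, where $a/b=8\varepsilon/\lambda$ and $Ca/b^2=L$, and scale the noise by $a/b$. We may take $T$ of order $\Delta L/\varepsilon^2$ and $s$ of order $\sigma/\varepsilon$, while keeping the gap below $\Delta$ and $\mathbb E|\zeta_x|^2\le\sigma^2/2$. Place $x$ in a single row or column of the matrix. Restriction to that row or column is a contraction, and all Schatten norms on it are Euclidean. Hence Assumptions 1–4 hold. ∎

**Optimality of Corollary 7.** Theorem 8 gives the first term. For the second, Hübler et al. (2026, Section 3.3) consider
$$F_s(x)=\frac L{2\kappa}\|x\|_{S_2}^2-\frac{2\varepsilon}\kappa\sum_is_ix_{ii}$$
with random signs $s_i$, and noise whose law does not depend on $x$. For $\kappa\ge2$ and $\varepsilon<\min\{\sigma/4,\sqrt{\Delta L}/2\}$, they show that expected accuracy $\varepsilon$ requires $\frac\kappa2(\sigma/4\varepsilon)^q$ samples.

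Given any output, set its off-diagonal entries to zero and clip its diagonal to $[-2\varepsilon/L,2\varepsilon/L]$. This does not increase $\|\nabla F_s\|_{S_1}$ and caps it at $4\varepsilon$. Their bound therefore also applies to reaching accuracy $\varepsilon/2$ with probability $0.9$.

### C.2 Proof of Theorem 9

Here constants may depend on $p$ and $\delta$. Put
$$\rho=\sigma/\varepsilon,\quad M=\kappa\rho^q,\quad N=M^{1-\delta},\quad R=2N,\quad k=\lceil8q/\delta\rceil,\quad D=2^k,\quad b=\lfloor\kappa/D\rfloor .$$

*The instance.* Let $P\in\mathbb R^{m\times n}$ have $I_{bD}$ in its top-left corner and zeros elsewhere. Define
$$u(x)=\frac{\langle P,x\rangle}{bD},\qquad F(x)=4\varepsilon\,u(x)+\frac L2u(x)^2 .$$
Then $F$ is $L$-smooth, has gap $8\varepsilon^2/L\le\Delta$, and satisfies $\|\nabla F(x)\|_{S_1}=4\varepsilon$ whenever $u(x)=0$.

Let $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\Gamma_j=Z^{\otimes(j-1)}\otimes X\otimes I_2^{\otimes(k-j)}$. These matrices anticommute. For $v\in\mathbb R^k$, the matrix $\Gamma(v)=\sum_jv_j\Gamma_j$ is therefore symmetric and traceless, with $\Gamma(v)^2=|v|^2I$. Its eigenvalues are $\pm|v|$, with equal multiplicities.

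Let $v=\min\{R,1/|\xi|\}\,\gamma$, where $\xi\sim\mathcal N(0,1)$ and $\gamma\sim\mathcal N(0,I_k)$ are independent. For independent copies $v^1,\dots,v^b$, and $a>0$ chosen below, the noise is
$$\zeta=\frac a{bD}\operatorname{diag}\big(\Gamma(v^1),\dots,\Gamma(v^b)\big),$$
padded with zeros.

*Averages are rarely small.* Let $\bar v$ be a combination of at most $N$ independent copies of $v$, with weights satisfying $\sum_i|w_i|=1$. Given the $\xi_i$, it has law $\mathcal N(0,S^2I_k)$, where
$$S^2=\sum_iw_i^2\min\{R^2,\xi_i^{-2}\}\ge\min\Big\{1,\sum_{i\in\mathcal A}\frac{w_i^2}{\xi_i^2}\Big\},\qquad\mathcal A=\{i:|w_i|\ge1/R\}.$$
We have $\sum_{i\in\mathcal A}|w_i|\ge1/2$. By stability of the Lévy distribution, the last sum in the display has the law of $(\sum_{i\in\mathcal A}|w_i|)^2/\xi^2$. Hence $\mathbb ES^{-k}\le C$. Bounding the Gaussian density by its maximum gives
$$\mathbb P(|\bar v|\le t)\le C_3t^k\qquad\text{for all }t>0.$$

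Set $a=4\varepsilon(2C_3Nb)^{1/k}$. Rescaling $m_t$ does not change the update, so normalise its weights to have absolute sum one. By a union bound over at most $N$ steps and $b$ blocks, with probability at least $1/2$ every averaged vector satisfies $a|\bar v|>4\varepsilon$.

*The method makes no progress.* On this event, suppose $u(x_1)=\dots=u(x_t)=0$. Each diagonal block of $bD\,m_t$ has the form $4\varepsilon\theta I+a\Gamma(\bar v)$ with $|\theta|\le1$. It is invertible and has equally many positive and negative eigenvalues.

Any maximiser $U_t$ satisfies $e^\top U_te=\operatorname{sign}(\lambda)$ for each unit eigenvector $e$ of these blocks with eigenvalue $\lambda$. Summing over an eigenbasis gives $\langle P,U_t\rangle=0$. Hence $u(x_{t+1})=0$. By induction, every iterate has gradient norm $4\varepsilon$.

*The moment bound.* We have $\|\zeta\|_{S_1}=\frac ab\sum_l|v^l|$. For independent $V_l\ge0$ and $p\in(1,2]$, subadditivity and concavity of $t\mapsto t^{p-1}$ give
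$$\mathbb E\Big(\sum_lV_l\Big)^p\le\sum_l\mathbb EV_l^p+\Big(\sum_l\mathbb EV_l\Big)^p.$$
Since $\mathbb P(1/|\xi|>t)\le1/t$, we have $\mathbb E|v|\le\sqrt k(1+\log R)$ and $\mathbb E|v|^p\le k^{p/2}qR^{p-1}$. Therefore
$$\big(\mathbb E\|\zeta\|_{S_1}^p\big)^{1/p}\le Ca\big(\log M+(R/b)^{1/q}\big).$$

Now $Nb\le M^2$ gives $a\le C\varepsilon M^{\delta/(4q)}$. The assumption $\rho\ge\kappa^\delta$ gives $M\le\rho^{q+1/\delta}$, and hence $M^{\delta/(4q)}\le\sqrt\rho$. Also $(R/b)^{1/q}\le C\rho M^{-\delta/q}$. Combining these,
$$\big(\mathbb E\|\zeta\|_{S_1}^p\big)^{1/p}\le C\sigma\Big(\frac{\log\rho}{\sqrt\rho}+M^{-\delta/(2q)}\Big)\le\sigma$$
once $\kappa\ge\kappa_0(p,\delta)$. ∎
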